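# Optimal and adaptive rates for enclosing simple roots of smooth functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give two algorithms that enclose a root of $f(x)=0$ using function values only. In the worst case each needs at most one evaluation more than bisection. At a simple root of a $C^3$ function, the diameters produced by the first have efficiency index at least $1.8392\ldots$. Alefeld, Potra and Shi obtained $1.618\ldots$ under this hypothesis, and the best later value known to us is $1.7282\ldots$.

The second algorithm is not told the smoothness of $f$. At a simple root of a $C^s$ function, for any real $s>1$, its diameters $w_n$ eventually satisfy $w_n\le\exp(-c\rho_s^n)$. Here $n$ counts evaluations, $c>0$ depends on $f$, and $\rho_s$ is an explicit number that increases to $2$. For analytic functions the bound holds with $2$ in place of $\rho_s$. In addition, $w_{n+3}/w_n\to0$. Among deterministic methods that evaluate inside the current enclosure, the rate is optimal for every finite $s$, and no method has these rates for all $s$ together with $w_{n+2}/w_n\to0$.

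## 1. Introduction

Building on [2], Alefeld, Potra and Shi [3] proposed two methods for enclosing a zero $x_*$ of a function $f$ with $f(a)f(b)<0$. Their main result [3, Theorem 4.5] concerns a simple zero of a $C^3$ function. Asymptotically, their second method spends three evaluations per iteration, and its diameters converge with R-order at least $2+\sqrt5$. This gives the efficiency index $1.618\ldots$. In the worst case the method is guaranteed to cost at most four times as much as bisection.

The same authors later reached the index $1.6686\ldots$ with inverse cubic interpolation [4]. Shi [9] reached $1.7282\ldots$ with inverse interpolation of higher degree. We know of no higher published index for the diameters of a method that uses only function values and no a priori bounds on $f$. The ITP method of Oliveira and Takahashi [8] keeps the worst case of bisection and has order up to $1.618\ldots$.

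More is known when no enclosure is required, or when further information is available. Inverse interpolation at the last $p$ points gives point estimates whose order tends to $2$ as $p$ grows [10]. Brent, Winograd and Wolfe [6] showed that $2$ is the limit for locally convergent iterations based on function values. Such iterates, however, may all lie on one side of the root. Micchelli and Miranker [7] obtain nested intervals of high order from known derivative bounds, and Alefeld, Potra and Völker [5] attain $1.839\ldots$ with modifications of the interval Newton method. Recently Wang, Chen and Xia [11] found the minimax rates for monotone concave functions of smoothness $s\le4$, when each query returns a value and a supergradient. Their method adapts to $s$, and its intervals are certified by known slope bounds.

In this paper the only certificate is a change of sign. An *enclosing method* starts from $x_0=a$, $x_1=b$ and $[a_1,b_1]=[a,b]$. In step $n\ge1$ it chooses $x_{n+1}\in(a_n,b_n)$ by any deterministic rule from the earlier points and values, and it evaluates $f(x_{n+1})$. It stops if this value is zero. Otherwise $[a_{n+1},b_{n+1}]$ is the one of the two subintervals at whose ends $f$ has opposite signs. We write $w_n=b_n-a_n$. A step costs one evaluation, so the efficiency index is $\liminf(\log(1/w_n))^{1/n}$.

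Write $s=m+\alpha$ with an integer $m\ge1$ and $0<\alpha\le1$. For noninteger $s$, the class $C^s$ is the Hölder class $C^{m,\alpha}$. Let $\rho_s$ be the positive root of
$$\rho^{m+1}=\rho^m+\cdots+\rho+\alpha, \tag{1}$$
and put $\rho_\infty=2$. Then $\rho_2=1.6180\ldots$, $\rho_3=1.8392\ldots$, $\rho_4=1.9275\ldots$, and $\rho_s$ increases to $2$.

Our first algorithm depends on an integer $p\ge2$. At a simple zero of a $C^p$ function it satisfies
$$w_{n+1}\le L\,w_nw_{n-1}\cdots w_{n-p+1}. \tag{2}$$
For $p=3$, which is the hypothesis of [3], three evaluations therefore give the R-order $6.222\ldots$ instead of $4.236\ldots$.

Our second algorithm has no smoothness parameter. For every $s>1$, at a simple zero of a $C^s$ function, it satisfies
$$w_n\le\exp(-c\rho_s^{\,n})\quad\text{for all large }n, \tag{3}$$
with $c>0$ depending on $f$. For analytic $f$ this holds with $s=\infty$. Moreover $w_{n+3}/w_n\to0$. For arbitrary $f$ with a sign change, both algorithms stay within one evaluation of the worst-case count of bisection.

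The methods of [2, 3, 4] get across the root by a double-length secant step, which costs an evaluation and does not improve the best approximation. We instead move the interpolation estimate itself just past the root. The displacement must exceed the unknown interpolation error, but a displacement that is too large lowers the order. The main work is to learn its size without loss when $s$ is unknown.

In §5 we show that (3) cannot be improved on $C^s$ for any finite $s$. We also prove two limitations that are specific to enclosures. An enclosing method with $w_{n+1}/w_n\to0$ at all simple zeros of $C^s$ functions has index at most $\rho_s$ even on some $C^\infty$ function. An enclosing method with $w_{n+2}/w_n\to0$ at all such zeros violates (3) for a dense set of exponents larger than $s$. Thus three is the shortest block of evaluations over which a method satisfying (3) for all $s$ can always contract superlinearly.

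All results assume exact arithmetic. The rates are asymptotic, and we report no numerical experiments.

## 2. Preliminary subroutines and lemmas

We write $y_j=f(x_j)$ and fix a parameter $\mu\in(1,2]$. Step $n$ of both algorithms is a call of the following subroutine. Its inputs are an estimate $z$ of the root and a displacement $\delta\in(0,\infty]$.

**Subroutine** *enclose*$(z,\delta)$.

1. Set $v_n=a_n-f(a_n)/f[a_n,b_n]$, where $f[\cdot,\cdot]$ is the divided difference. Let $u_n$ be the endpoint of $[a_n,b_n]$ nearer to $v_n$, with $u_n=a_n$ in case of a tie.
2. Set $\tau_n=\operatorname{sign}(v_n-u_n)$, $h_n=|v_n-u_n|/(n+2)$, $J_n=[v_n-h_n,v_n+h_n]$ and $\bar c_n=v_n+\tau_nh_n$.
3. Set $R_n=\mu2^{1-n}w_1/w_n$. Let $I_n$ be the closed interval with center $(a_n+b_n)/2$ and radius $(\sqrt{R_n}-1)w_n/2$.
4. If $\delta=\infty$ or $R_n<8$, set $c_n=\bar c_n$. Otherwise let $c_n$ be the point of $J_n$ nearest to $z+\tau_n\delta$.
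5. Let $x_{n+1}$ be the point of $I_n$ nearest to $c_n$. Evaluate $y_{n+1}$. Stop if it is zero, and otherwise form $[a_{n+1},b_{n+1}]$. □

The step is *forced* if the first case of line 4 applies. It *crosses* if $f(u_n)y_{n+1}<0$, and it *fails* if $f(u_n)y_{n+1}>0$. The idea of perturbing an estimate and then projecting it onto an interval about the midpoint is taken from [8]. The square root in line 3 ensures that the lead over the bound $\mu2^{1-n}w_1$ is never entirely spent.

For $\sigma\in[0,\infty]$ and a sequence $E=(E_j)_{j\ge0}$ of nonnegative numbers, put
$$\omega_i(\sigma)=\min\{1,(\sigma-i)^+\},\qquad A_n(\sigma;E)=\sum_{i=0}^n\omega_i(\sigma)E_{n-i},$$
where $t^+=\max\{t,0\}$. The function $A_n(\cdot\,;E)$ is continuous. It has slope $E_{n-i}$ on $[i,i+1]$ for $0\le i\le n$, and it is constant on $[n+1,\infty]$. Equation (1) is equivalent to $\sum_{i\ge0}\omega_i(s)\rho^{-i-1}=1$.

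**Lemma 2.1.** *Let $1<s\le l+1$ and $0<\gamma\le1$. Let $t_0,\dots,t_l$ be nonzero reals with $|t_i-t_j|\ge\gamma\max\{|t_i|,|t_j|\}$ for $i\ne j$. If $Q$ and $T$ are polynomials of degree at most $l$ and $|Q(t_i)-T(t_i)|\le M|t_i|^s$ for all $i$, then*
$$|Q(0)-T(0)|\le(l+1)M\gamma^{-l}\prod_{i=0}^l|t_i|^{\omega_i(s)}.$$

*Proof.* The weights $\omega_i(s)$ do not increase with $i$. Hence the product is smallest when $|t_0|\le\cdots\le|t_l|$, and we may assume this order. At $0$, the $i$th Lagrange basis polynomial has modulus at most $\gamma^{-l}\prod_{j<i}|t_j/t_i|$. Therefore
$$|Q(0)-T(0)|\le M\gamma^{-l}\sum_{i=0}^lB_i,\qquad B_i=|t_0\cdots t_{i-1}|\,|t_i|^{s-i}.$$
Since $B_{i+1}/B_i=|t_{i+1}/t_i|^{s-i-1}$, the largest $B_i$ occurs at $i=\lceil s\rceil-1$. It equals the stated product. □

The first part of the next lemma is used in §4 and the second in §5.

**Lemma 2.2.** *Let $1<s<\infty$, $\rho=\rho_s$, $q=\lfloor s\rfloor$ and $c_s=(q+1-s)(q+1)^{-q-2}$.*

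(i) *Let $E_n\ge0$ be eventually nondecreasing, with $\liminf E_n^{1/n}>1$. Suppose that $E_{n+1}\ge A_n(1/\phi_n;E)-n^2$ for large $n$, where $\phi_n\in[0,1]$ and $1/0=\infty$. If the partial sums of*
$$\sum_n\left[c_s(1/s-\phi_n)^+-s^2(\phi_n-1/s)^+\right] \tag{4}$$
*are bounded below, then $\liminf E_n\rho^{-n}>0$.*

(ii) *Let $G_n\ge0$ be nondecreasing, with $G_{n+1}\le A_n(\sigma_n;G)+Ln$ for large $n$, where $\sigma_n\ge1$ and $L>0$. If $\sum(\sigma_n-s)^+<\infty$, then $G_n=O(\rho^n)$. If also $\sum(s-\sigma_n)^+=\infty$, then $G_n=o(\rho^n)$.*

*Proof.* Put $\nu_i=\sum_{l\ge0}\omega_{i+l}(s)\rho^{-l-1}$. Then $\nu_0=1$, $0\le\nu_i\le1$, $\nu_{q+1}=0$ and $\rho\nu_i=\omega_i(s)+\nu_{i+1}$. For a nonnegative, eventually nondecreasing sequence $F$, let $V_n=\sum_{i=0}^q\nu_iF_{n-i}$. For large $n$ we have
$$V_{n+1}-\rho V_n=F_{n+1}-A_n(s;F),\qquad F_n\le V_n\le(q+1)F_n. \tag{5}$$

(i) Fix a large $N$. Set $F_n=E_n$ for $n\le N$, and $F_{n+1}=\min\{E_{n+1},(q+1)F_n\}$ for $n\ge N$. Then $F_n\le E_n$, and $F_n\le F_{n+1}\le(q+1)F_n$ for $n\ge N$. By induction $F_n$ grows at least exponentially.

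Let $\sigma_n=\min\{1/\phi_n,q+1\}$. For large $n$, the number $A_n(\sigma_n;F)$ is at most $A_n(1/\phi_n;E)$ and at most $(q+1)F_n$. So $F_{n+1}\ge A_n(\sigma_n;F)-n^2$, and the slopes of $A_n$ give
$$F_{n+1}-A_n(s;F)\ge(\sigma_n-s)^+F_{n-q}-(s-\sigma_n)^+F_n-n^2.$$
Here
$$(\sigma_n-s)^+\ge(q+1-s)(1/s-\phi_n)^+,\qquad(s-\sigma_n)^+\le s^2(\phi_n-1/s)^+.$$
Also $F_n\le V_{n+1}\le(q+1)^{q+2}F_{n-q}$. From $\log t\ge1-1/t$ and (5) we obtain
$$\log\frac{V_{n+1}}{\rho V_n}\ge\frac{F_{n+1}-A_n(s;F)}{V_{n+1}}\ge c_s(1/s-\phi_n)^+-s^2(\phi_n-1/s)^+-\frac{n^2}{F_n}.$$
Summation shows that $V_n\rho^{-n}$ stays away from zero. The claim follows from $E_n\ge V_n/(q+1)$.

(ii) Take $F=G$ and $W_n=V_n\rho^{-n}$. By (5) and the slopes of $A_n$,
$$W_{n+1}\le\bigl(1+(\sigma_n-s)^+\bigr)W_n+Ln\rho^{-n}-(s-\sigma_n)^+G_{n-q}\rho^{-n-1}.$$
Hence $W_n$ is bounded, which is the first claim. Its positive increments are then summable, so $W_n$ converges, and $\sum(s-\sigma_n)^+G_{n-q}\rho^{-n}<\infty$. If the limit is positive, then $G_{n-q}\rho^{-n}$ stays away from zero by (5), and so $\sum(s-\sigma_n)^+<\infty$. This proves the second claim. □

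## 3. Algorithms

The first algorithm knows the form of the interpolation error and has only to learn a constant. Adjusting a parameter according to whether a trial enclosure succeeds is also the principle of Abbott's quadratic interval refinement [1].

**Algorithm 1** (with an integer $p\ge2$).

1.1 set $K=1$;

For $n=1,2,\dots$ do:

1.2 if $n\ge p-1$ and $y_{n-p+1},\dots,y_n$ are distinct, let $Q$ be the polynomial of degree less than $p$ with $Q(y_j)=x_j$ for $n-p<j\le n$, and set $z_n=Q(0)$, $\delta_n=K|y_n\cdots y_{n-p+1}|$; else set $z_n=a_n$, $\delta_n=\infty$;

1.3 call *enclose*$(z_n,\delta_n)$;

1.4 if the step fails, double $K$. □

The second algorithm has to learn an exponent. Let $Q_n$ be the polynomial of least degree with $Q_n(y_j)=x_j$ for every $j\le n$ such that $y_j\notin\{y_0,\dots,y_{j-1}\}$. Put
$$E_j=(-\log|y_j|)^+,\qquad\kappa_n=n\sqrt{\log n},\qquad D_n(\theta)=\exp\bigl(\kappa_n-A_n(1/\theta;E)\bigr)\quad(\theta\ge0).$$
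The function $D_n$ is continuous and nondecreasing, and $D_n(\theta)$ is a displacement suited to the smoothness $1/\theta$. After step $n$, let $\phi_n$ be the least $\theta\in[0,1]$ with $|y_{n+1}|\le nD_n(\theta)$. If there is none, let $\phi_n=1$. Thus $\phi_n$ records the accuracy that the step achieved. It is found by solving a piecewise linear inequality in $1/\theta$.

**Algorithm 2.**

2.1 set $\lambda_0=0$, $r=0$;

For $n=1,2,\dots$, with $k$ defined by $16^k\le n<16^{k+1}$, do:

2.2 if $n=16^k$, set $\lambda_1=\lambda_0+8^{-k}$ and then $\lambda_0=0$;

2.3 set $z_n=Q_n(0)$; if $r=2$, set $\delta_n=\infty$, else set $\delta_n=D_n(\lambda_r)$;

2.4 call *enclose*$(z_n,\delta_n)$;

2.5 if the step fails and $r=0$, add $32^{-k}$ to $\lambda_0$; if it fails and $r=1$, add $8^{-k}$ to $\lambda_1$;

2.6 if $r=0$, replace $\lambda_0$ by $\max\{\lambda_0,\phi_n\}$;

2.7 if the step crosses, set $r=0$, else set $r=\min\{r+1,2\}$. □

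The value of $r$ in 2.3 is the *type* of the step. For types $0$ and $1$, the value of $\lambda_r$ in 2.3 is its *level*. The steps with $16^k\le n<16^{k+1}$ form *stage* $k$.

**Theorem 3.1.** *Let $f$ be any real function on $[a,b]$ with $f(a)f(b)<0$. Both algorithms are well defined, and all intervals that they produce satisfy*
$$w_n<\mu2^{1-n}(b-a). \tag{6}$$
*If an algorithm does not stop, its intervals shrink to a point $x_*$. This point is a zero of $f$ if $f$ is continuous there.*

*Proof.* We have $R_1=\mu>1$. Suppose that $R_n>1$. Then $I_n$ is defined. The point $x_{n+1}$ lies between the midpoint and $c_n\in J_n\subset(a_n,b_n)$, so it is interior. Since $x_{n+1}\in I_n$, we have $w_{n+1}\le\sqrt{R_n}\,w_n/2$, and therefore
$$R_{n+1}=\frac{R_nw_n}{2w_{n+1}}\ge\sqrt{R_n}>1. \tag{7}$$
This proves (6). The last assertion follows from $f(a_n)f(b_n)<0$. □

**Corollary 3.2.** *For $0<\varepsilon<b-a$, each algorithm finds a zero, or an interval of length at most $\varepsilon$ with a sign change, within $\lceil\log_2((b-a)/\varepsilon)\rceil+1$ steps.* □

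## 4. Convergence results

Throughout this section the algorithm is assumed not to stop, $x_*$ is the limit of its intervals, and $e_n=|x_n-x_*|$. For $1<s<\infty$ we use the hypothesis

**(H$_s$)** $f(x)=P(x-x_*)+O(|x-x_*|^s)$ for $x$ near $x_*$, where $P$ is a polynomial with $P(0)=0$ and $P'(0)\ne0$.

By Taylor's theorem, this holds if $f$ is $C^s$ near $x_*$ and the zero is simple. We write **(H$_\infty$)** if $f$ is real analytic near $x_*$ and has a simple zero there. Each hypothesis implies those with smaller $s$. It also implies that $|y_n|/e_n$ has a positive limit.

The first lemma shows that the safeguards in *enclose* eventually do no harm.

**Lemma 4.1.** *Assume* (H$_s$) *for some $s>1$. For either algorithm and all large $n$:*

(i) *$e_{n+1}\le2e_n/(n+1)$ and $w_{n+1}\ge e_n$.*

(ii) *Step $n$ crosses if it is forced or if $|z_n-x_*|<\delta_n$. If it crosses, then $w_{n+1}\le2e_n$.*

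(iii) *If step $n$ is not forced, then $e_{n+1}\le|z_n-x_*|+\delta_n$.*

*If, from some point on, one of any three consecutive steps crosses, then also:*

(iv) *$w_{n+3}\le2e_n$ for large $n$, $w_{n+3}/w_n\to0$, and $R_n\to\infty$.*

*Proof.* Let $\beta=\min\{1,s-1\}$ and $d_n=\min\{x_*-a_n,b_n-x_*\}$. The sequence $d_n$ is positive and nonincreasing. Since $a_n<x_*<b_n$, the hypothesis gives $f[a_n,b_n]=f'(x_*)(1+O(w_n^\beta))$. Hence
$$v_n-u_n=-f(u_n)/f[a_n,b_n]=(x_*-u_n)(1+O(w_n^\beta)).$$
By (6), $nw_n^\beta\to0$. So for large $n$ the root lies in the interior of $J_n$, and in particular between $u_n$ and $\bar c_n$. Both endpoints are at distance at least $(n+2)h_n$ from $v_n$, so $d_n\ge(n+1)h_n$. It follows that
$$|x-x_*|\le\frac{2d_n}{n+1}\quad(x\in J_n),\qquad|\bar c_n-u_n|\le2d_n. \tag{8}$$

We first show that $R_n\ge8$ infinitely often. Suppose not. Then all late steps are forced, and $w_{n+i}>2^{-i-3}w_n$ for large $n$ and $i\ge0$. There are two kinds of late steps.

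If $x_{n+1}\notin J_n$, then $x_{n+1}$ is an endpoint of $I_n$, and $J_n$ lies beyond it as seen from the midpoint. The root is then in the shorter subinterval. Thus $w_{n+1}=(1-\sqrt{R_n}/2)w_n$, and
$$R_{n+1}=R_n/(2-\sqrt{R_n})\ge R_n^{3/2}.$$

If $x_{n+1}\in J_n$, let $l\in\{n+1,n+2\}$. By (8), $|\bar c_l-u_l|\le2d_{n+1}\le4w_n/(n+1)$. For large $n$, the point $\bar c_l$ therefore lies between $u_l$ and the midpoint of $[a_l,b_l]$. Moreover $x_{l+1}\ne\bar c_l$, since otherwise $w_{l+1}\le4w_n/(n+1)$, whereas $w_{l+1}>w_n/64$. So line 5 moves $\bar c_l$ toward the midpoint and out of $J_l$.

A step of the first kind multiplies $\log R_n>0$ by at least $3/2$. A step of the second kind multiplies it by at least $1/2$, by (7), and is followed by two steps of the first kind. Since $\frac12(\frac32)^2>1$, we get $R_n\to\infty$, a contradiction.

Now let $n$ be large with $R_n\ge8$. Whenever $R_l\ge4$ we have $I_l\supset[a_l,b_l]$, and so $x_{l+1}=c_l$. Thus $x_{n+1}\in J_n$, and $R_{n+1}>R_n/2\ge4$. If $R_{n+1}<8$, then $x_{n+2}=\bar c_{n+1}$. In that case (8) gives $w_{n+2}\le4w_n/(n+1)\le w_n/4$, and hence $R_{n+2}\ge8$. By induction, $R_n\ge4$ and $x_{n+1}=c_n\in J_n$ for all large $n$.

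By (8), $e_{n+1}\le2d_n/(n+1)$, while the retained endpoint is at distance at least $d_n$ from $x_*$. Hence $d_{n+1}=e_{n+1}$ for large $n$, and (i) follows. Projection onto an interval with $x_*$ in its interior does not increase the distance from $x_*$, and it keeps a point strictly on the same side of $x_*$. Together with (8), this gives (ii) and (iii).

Finally, if one of the steps $n,n+1,n+2$ crosses, then $w_{n+3}\le2e_n$. By (i), $e_n=o(w_n)$ and $e_n=O(2^n/n!)$. This proves (iv). □

**Lemma 4.2.** (i) *For Algorithm 1 under* (H$_p$)*, there is a $C$ such that $|z_n-x_*|\le C|y_n\cdots y_{n-p+1}|$ for large $n$.*

(ii) *For Algorithm 2 under* (H$_s$)*, where $1<s\le\infty$, we have $|z_n-x_*|<D_n(1/s)$ for large $n$.*

*Proof.* By Lemma 4.1(i), $y_{n+1}/y_n\to0$. So each late value differs from all earlier ones. Also, the set of all distinct values $y_j$ satisfies the separation condition of Lemma 2.1 with a single $\gamma>0$.

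Let $s<\infty$. The polynomial $P$ has an analytic local inverse, and $x-x_*=P^{-1}(f(x))+O(|f(x)|^s)$ near $x_*$. Expanding $P^{-1}$, we find a polynomial $T$ of degree less than $s$ with
$$T(0)=x_*,\qquad|x_j-T(y_j)|\le M|y_j|^s.$$
After enlarging $M$, this holds for every $j\ge0$. Apply Lemma 2.1, listing the nodes from the newest to the oldest. With $s=p$ and $p$ nodes we obtain (i). With all the nodes of $Q_n$ we obtain, for some $C$ and large $n$,
$$|z_n-x_*|\le C^n\exp(-A_n(s;E)). \tag{9}$$

Let $s=\infty$, and let $f^{-1}$ be the holomorphic local inverse. Choose $N$ so large that $x_j=f^{-1}(y_j)$ and $|y_{j+1}|\le|y_j|/2$ for $j\ge N$. We may also require that the closed disc about $0$ of radius $2|y_N|\le1$ lie in the domain of $f^{-1}$ and contain none of $y_0,\dots,y_{N-1}$.

Let $\Omega$ be the monic polynomial with simple zeros at the distinct values among $y_0,\dots,y_{N-1}$. Then $H=(f^{-1}-Q_{N-1})/\Omega$ is holomorphic on the disc. For $n\ge N$ we have $Q_n=Q_{N-1}+\Omega H_n$, where $H_n$ interpolates $H$ at $y_N,\dots,y_n$. Hermite's error formula gives
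$$x_*-z_n=\frac{\Omega(0)}{2\pi i}\oint_{|y|=2|y_N|}\frac{H(y)}{y}\prod_{j=N}^n\frac{-y_j}{y-y_j}\,dy.$$
Since $|y-y_j|\ge|y_N|$ on the circle, (9) holds for $s=\infty$ as well. Part (ii) follows from (9) because $\kappa_n/n\to\infty$. □

We can now treat the two algorithms in turn.

**Theorem 4.3.** *Under* (H$_p$)*, all but finitely many steps of Algorithm 1 cross, and there is an $L$ such that (2) holds for all $n\ge p$.*

*Proof.* If infinitely many steps failed, $K$ would eventually exceed the constant $C$ of Lemma 4.2(i). By Lemma 4.1(ii), all late steps would then cross, a contradiction. So all late steps cross, and $K$ is eventually constant.

By Lemma 4.1(iv), late steps are not forced. Lemma 4.1(iii) then gives
$$e_{n+1}\le(C+K)|y_n\cdots y_{n-p+1}|=O(e_n\cdots e_{n-p+1}).$$
Since $e_n\le w_{n+1}\le2e_n$, inequality (2) follows for large $n$. Enlarging $L$ covers the remaining $n$. □

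**Corollary 4.4.** *Under* (H$_p$)*, Algorithm 1 satisfies (3) with $s=p$, and $w_{n+1}/w_n\to0$. For $p=3$ its efficiency index at a simple zero of a $C^3$ function is at least $1.8392\ldots$.*

*Proof.* Take $L\ge1$ and put $X_n=-\log(L^{1/(p-1)}w_n)$. Then $X_n\to\infty$ and $X_{n+1}\ge X_n+\cdots+X_{n-p+1}$. By (1) and induction, $X_n\ge c\rho_p^n$ for some $c>0$ and all large $n$. The limit follows directly from (2). □

**Theorem 4.5.** *Let $1<s\le\infty$ and assume* (H$_s$)*. Then the diameters of Algorithm 2 satisfy $w_{n+3}/w_n\to0$, and there is a $c>0$ such that $w_n\le\exp(-c\rho_s^n)$ for all large $n$.*

*Proof.* Put $\theta_*=1/s\in[0,1)$. All statements below refer to sufficiently late steps and stages.

Steps of type 2 are forced, so they cross. Hence among any three consecutive steps one crosses and one has type 0. By Lemma 4.1(iv), $w_{n+3}/w_n\to0$, and only steps of type 2 are forced. Since $w_{n+3}\le2e_n=O(\exp(-E_n))$, it remains to prove that
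$$\liminf E_n\rho_s^{-n}>0. \tag{10}$$

*Bounds on the levels.* Consider a step $n$ of type 0 or 1 with level $\theta$. Lemmas 4.1(ii) and 4.2(ii) show that
$$\text{the step can fail only if }\theta<\theta_*. \tag{11}$$
Lemma 4.1(iii) gives $e_{n+1}\le2D_n(\max\{\theta,\theta_*\})$. Since $|y_{n+1}|=O(e_{n+1})$, it follows that
$$\phi_n\le\max\{\theta,\theta_*\}. \tag{12}$$
For a step of any type, $|y_{n+1}|\le|y_n|\le nD_n(1)$. So the inequality defining $\phi_n$ holds at $\phi_n$, and
$$E_{n+1}\ge A_n(1/\phi_n;E)-2\kappa_n. \tag{13}$$

In stage $k$, the variable $\lambda_0$ starts at $0$ and does not decrease. Let $\Lambda_k$ be its final value. The variable $\lambda_1$ starts at $\Lambda_{k-1}+8^{-k}$. By (11), (12) and the update rules, throughout stage $k$ we have
$$\lambda_0\le\theta_*+32^{-k},\qquad\lambda_1\le\theta_*+2\cdot8^{-k}. \tag{14}$$
The second bound uses the first one for stage $k-1$, and $32^{1-k}\le8^{-k}$ for $k\ge3$.

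*Exponential growth.* By Lemma 4.1(i), $E_n$ is eventually increasing and $E_n\ge\frac12n\log n$. In particular $\kappa_n=o(E_{n-1})$. By (12) and (14), there is a fixed $\beta\in(0,1]$ with $1/\phi_n\ge1+\beta$ at every step of type 0. At such a step, (13) gives
$$E_{n+1}\ge E_n+\beta E_{n-1}-2\kappa_n\ge(1+\beta/2)E_{n-1}.$$
Hence $E_{n+4}\ge(1+\beta/2)E_n$ for all large $n$, and $\liminf E_n^{1/n}>1$.

*The analytic case.* If $s=\infty$, then by (11) no step fails, so all steps have type 0. Once $\lambda_0$ has been reset, (12) shows that $\lambda_0$ and $\phi_n$ remain zero. Put $S_n=E_0+\cdots+E_n$. By (13), $S_{n+1}\ge2S_n(1-\kappa_n/S_n)$. Since $\sum\kappa_n/S_n<\infty$, the ratio $S_n/2^n$ stays away from zero. Now (10) follows from $E_{n+1}\ge S_n-2\kappa_n$.

*Finite smoothness.* Let $s<\infty$. By Lemma 2.2(i), it suffices to bound the partial sums of (4) from below. Call $c_s(\theta_*-\phi_n)^+$ the *gain* of step $n$, and $s^2(\phi_n-\theta_*)^+$ its *loss*. Divide each gain into two halves. We show that, apart from a summable remainder, the losses can be charged to gains of earlier steps.

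A step of type 0 in stage $k$ loses at most $s^2\,32^{-k}$, by (12) and (14). The total of these losses over the stage is $O(2^{-k})$.

A step $n$ of type 1 in stage $k$ loses at most $2s^2\,8^{-k}$. Unless $n=16^k$, step $n-1$ is a failed step of type 0 in the same stage. Put $B=4s^2/c_s$. If $\phi_{n-1}\le\theta_*-B8^{-k}$, the first half of the gain of step $n-1$ covers the loss. Otherwise, by 2.6 and (14), the value of $\lambda_0$ after step $n-1$ lies in
$$(\theta_*-B8^{-k},\ \theta_*+32^{-k}].$$
The values of $\lambda_0$ after different failed steps of type 0 in the stage differ by at least $32^{-k}$. So this case occurs at most $B4^k+2$ times. The uncovered losses of type 1 in stage $k$ therefore total at most $(B4^k+3)\cdot2s^2\,8^{-k}=O(2^{-k})$.

A step of type 2 loses at most $s^2$, and it immediately follows a failed step of type 1. Put $\gamma_k=(\theta_*-\Lambda_{k-1})^+$. The $j$th failed step of type 1 in stage $k$ has level $\Lambda_{k-1}+j8^{-k}$. By (11), there are at most $8^k\gamma_k$ such steps. The steps that follow them lose at most $s^2\,8^k\gamma_k$ in all.

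On the other hand, stage $k-1$ contains at least $16^{k-1}$ steps of type 0, and by 2.6 each of them has $\phi_n\le\Lambda_{k-1}$. The second halves of their gains total at least $\frac12c_s16^{k-1}\gamma_k$. For large $k$ this covers $s^2\,8^k\gamma_k$.

No half of a gain is charged twice, every charge goes to an earlier step, and the uncovered losses have a finite sum. So the partial sums of (4) are bounded below, and (10) holds. □

**Corollary 4.6.** *Under* (H$_s$)*, where $1<s\le\infty$, Algorithm 2 reaches the diameter $\varepsilon$ within*
$$\frac{\log\log(1/\varepsilon)}{\log\rho_s}+O(1)$$
*evaluations as $\varepsilon\to0$, with a constant depending on $f$. Its efficiency index is at least $\rho_s$. At a simple zero of a $C^\infty$ function the index is at least $2$.* □

## 5. Discussion

The optimality statements in [3, 4, 9] compare the members of one family of algorithms. Here we compare with all enclosing methods, as defined in §1. We perturb the function while preserving the values already seen. This technique goes back to [6], and bump functions like those below are used for Hölder classes in [11]. The further point here is to put the root on the unfavorable side of a new point whenever that point is too accurate.

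After a change of variable, $[a,b]=[0,1]$. For $1<t<\infty$, let $\mathcal F_t$ be the set of $f\in C^t[0,1]$ with $f(0)<0<f(1)$ and $\frac12\le f'\le2$. For $t=m+\alpha$ as in §1, let $\|g\|_t$ be the maximum of the supremum norms of $g,\dots,g^{(m)}$ and the $\alpha$-Hölder constant of $g^{(m)}$. This norm is nondecreasing in $t$. A sequence of $C^\infty$ functions that is Cauchy in this norm converges in $C^t$, also when $t$ is an integer.

**Lemma 5.1.** *For each $S>1$ there is a constant $C_S$ with the following property. Let $1<t\le S$ and $0\le G_0\le\cdots\le G_n$. Let $\xi,x_0,\dots,x_n\in[0,1]$ satisfy $|x_j-\xi|\ge\exp(-G_j)$ for all $j$. Then there is a $\psi\in C^\infty$ with*
$$\psi(\xi)=1,\qquad\psi(x_0)=\cdots=\psi(x_n)=0,\qquad\|\psi\|_t\le C_S\exp A_n(t;G).$$

*Proof.* Write $t=m+\alpha$. If $n<m$, take $\psi(x)=\prod_j(x-x_j)/(\xi-x_j)$.

Otherwise list the points as $p_0,\dots,p_n$, with distances $r_0\le\cdots\le r_n$ from $\xi$. One of $p_0,\dots,p_i$ is an $x_j$ with $j\le n-i$, so $r_i\ge\exp(-G_{n-i})$. Fix $\chi\in C^\infty(\mathbb R)$ with $\chi(0)=1$ and $\chi=0$ outside $(-1,1)$. The function
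$$\psi(x)=\chi\Bigl(\frac{x-\xi}{r_m}\Bigr)\prod_{i<m}\frac{x-p_i}{\xi-p_i}$$
has the required values. It equals $r_m^m(r_0\cdots r_{m-1})^{-1}\Psi((x-\xi)/r_m)$, where $\Psi(u)=\pm\chi(u)\prod_{i<m}(u-\zeta_i)$ with $|\zeta_i|\le1$. The derivatives of $\Psi$ up to order $m+1$ are bounded in terms of $S$. Since $r_m\le1$,
$$\|\psi\|_t\le C_S(r_0\cdots r_{m-1}r_m^\alpha)^{-1}\le C_S\exp A_n(t;G).\qquad\square$$

Fix an enclosing method and $s\in(1,\infty)$. We call the method *$k$-step superlinear on* $\mathcal F_s$ if, for each $f\in\mathcal F_s$, it either stops or has $w_{n+k}/w_n\to0$. We call step $n$ *slow* if $f(x_{n+1})\ne0$ and $w_{n+1}\ge w_n/2$.

A *position* is a triple $(g,N,\eta)$ with $g\in C^\infty[0,1]$, $N\ge1$ and $\eta>0$ such that:

- $g(0)<0<g(1)$ and $\frac12+\eta\le g'\le2-\eta$;
- the method applied to $g$ produces points $x_0,\dots,x_N$ at which $g\ne0$.

Its *neighborhood* is the set of $C^\infty$ functions $\tilde g$ that agree with $g$ at $x_0,\dots,x_N$ and satisfy $\|\tilde g-g\|_s<\eta$. For example, $(x-\frac12,1,\frac14)$ is a position.

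**Lemma 5.2.** *If the method is $k$-step superlinear on $\mathcal F_s$, then there is a position $(g,N,\eta)$ such that no function in its neighborhood produces $k$ consecutive slow steps with indices at least $N$.*

*Proof.* Suppose not, and start from any position $(g_0,N_0,\eta_0)$. Given $(g_i,N_i,\eta_i)$, choose $g_{i+1}$ in its neighborhood with slow steps $n_i,\dots,n_i+k-1$, where $n_i\ge N_i$. Put $N_{i+1}=n_i+k$ and $\eta_{i+1}=\eta_i-\|g_{i+1}-g_i\|_s$. This is again a position.

Since $\sum\|g_{i+1}-g_i\|_s\le\eta_0$, the $g_i$ converge to some $f\in\mathcal F_s$. For each $i$, this function agrees with $g_i$ at $x_0,\dots,x_{N_i}$. So the method does not stop on $f$, and $w_{n_i+k}\ge2^{-k}w_{n_i}$ for all $i$. This is a contradiction. □

**Theorem 5.3.** *Consider any enclosing method, and let $1<s<\infty$. In each of the following statements, the method does not stop on the function $f$.*

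(i) *There is an $f\in\mathcal F_s$ with $\log(1/w_n)=O(\rho_s^n)$.*

(ii) *If the method is $1$-step superlinear on $\mathcal F_s$, the function in* (i) *can be taken in $C^\infty$.*

(iii) *If the method is $2$-step superlinear on $\mathcal F_s$ and $s<S'<S<\infty$, there are a $t\in[S',S]$ and an $f\in\mathcal F_t$ with $\log(1/w_n)=o(\rho_t^n)$.*

*Proof.* In (i) and (ii) put $S=s$. We use one construction, starting from a position $(g,N,\eta)$, with exponents $\sigma_n\in[s,S]$ that are specified at the end. Choose $L\ge\log5$ with $8C_S\sum_{n\ge1}e^{-Ln}<\eta$.

Let $g_N=g$, and let $\xi_N$ be its zero. We write $\varepsilon_j=\exp(-G_j)$. Choose $G_0=\cdots=G_N\ge0$ so that $|x_j-\xi_N|\ge2\varepsilon_j$ for $j\le N$.

Suppose that $g_n$ and its zero $\xi_n$ have been constructed, where $n\ge N$. The values of $g_n$ at $x_0,\dots,x_n$ determine $x_{n+1}$. Set
$$G_{n+1}=A_n(\sigma_n;G)+Ln. \tag{15}$$
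If $|x_{n+1}-\xi_n|\ge2\varepsilon_{n+1}$, put $g_{n+1}=g_n$ and $\xi_{n+1}=\xi_n$. Otherwise we *intervene*. Let $\xi_{n+1}=x_{n+1}\pm2\varepsilon_{n+1}$, with the sign pointing into a longer one of the two parts into which $x_{n+1}$ divides $[a_n,b_n]$. Put
$$g_{n+1}=g_n-g_n(\xi_{n+1})\psi,$$
where $\psi$ is given by Lemma 5.1 for $t=\sigma_n$, $\xi=\xi_{n+1}$ and the points $x_0,\dots,x_n$.

We check by induction that this is legitimate. In both cases
$$\varepsilon_{n+1}\le\varepsilon_n/5,\qquad|\xi_{n+1}-\xi_n|\le4\varepsilon_{n+1},\qquad|x_{n+1}-\xi_{n+1}|\ge2\varepsilon_{n+1}.$$
Summing a geometric series gives $|\xi_l-\xi_j|\le\varepsilon_j$ for $l\ge j\ge N$. Hence
$$|x_j-\xi_l|\ge\varepsilon_j\qquad(l\ge N,\ 0\le j\le l). \tag{16}$$
The point $\xi_n$ is thus at distance at least $\varepsilon_n>4\varepsilon_{n+1}$ from $a_n$ and $b_n$. So $\xi_{n+1}\in(a_n,b_n)$, and by (16) Lemma 5.1 applies. Since $|g_n(\xi_{n+1})|\le8\varepsilon_{n+1}$, equation (15) gives
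$$\|g_{n+1}-g_n\|_{\sigma_n}\le8C_Se^{-Ln}. \tag{17}$$
Therefore every $g_n$ belongs to the neighborhood of the starting position. In particular $\frac12\le g_n'\le2$, and $\xi_n$ is the only zero of $g_n$. An intervention at step $n$ makes that step slow for $g_{n+1}$ and all later functions.

By (17), the $g_n$ converge to a function $f\in\mathcal F_s$. It belongs to $\mathcal F_t$ if $\sigma_n\ge t$ at every intervention. It agrees with $g_n$ at $x_0,\dots,x_n$. So the method produces the same intervals on $f$ and never stops. By (16),
$$w_n\ge|x_n-\xi_n|\ge\exp(-G_n)\qquad(n\ge N).$$
It remains to choose the exponents and estimate $G_n$.

(i) Start from any position and take $\sigma_n=s$. Lemma 2.2(ii) gives $G_n=O(\rho_s^n)$.

(ii) Do the same, starting from the position of Lemma 5.2 with $k=1$. No intervention can occur, so $f=g\in C^\infty$.

(iii) Start from the position of Lemma 5.2 with $k=2$. Then interventions cannot occur at two consecutive steps. Put $\Delta=(S-S')/2$ and $t_0=S$. Immediately after an intervention take $\sigma_n=s$. At every other step take
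$$\sigma_n=t_j-\Delta2^{-j}/n,$$
where $j$ is the number of earlier interventions. If an intervention occurs at this step, put $n_j=n$ and $t_{j+1}=\sigma_n$. The exponents given by this formula, and hence all $t_j$, are at least $S-2\Delta=S'$.

Let $t\in[S',S]$ be the limit, or the last term, of the decreasing sequence $(t_j)$. Every intervention has $\sigma_n\ge t$, so $f\in\mathcal F_t$. Furthermore,
$$\sum_{n\ge N}(\sigma_n-t)^+\le\sum_{n\ge N}\ \sum_{j:\,n_j\ge n}\frac{\Delta2^{-j}}{n_j}\le2\Delta.$$
If there are infinitely many interventions, then $t-\sigma_n=t-s>0$ infinitely often. If there are exactly $j$ of them, then $t-\sigma_n=\Delta2^{-j}/n$ for all large $n$. In both cases $\sum(t-\sigma_n)^+=\infty$. Lemma 2.2(ii), applied with $t$ in place of $s$, gives $G_n=o(\rho_t^n)$. □

By part (i) and Theorem 4.5, $\rho_s$ is exactly the highest efficiency index that an enclosing method can guarantee at simple zeros of $C^s$ functions, for $1<s<\infty$. Under the hypothesis of [3], the optimal value is therefore $1.8392\ldots$.

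Part (ii) shows that the dependence of Algorithm 1 on $p$ cannot be avoided. A method that satisfies (2) throughout $\mathcal F_p$ cannot guarantee an index above $\rho_p$, even for $C^\infty$ functions.

Part (iii) concerns the sharp rate (3), which is a finer property than the efficiency index. It shows that for no enclosing method does Theorem 4.5 hold with $w_{n+2}/w_n\to0$ in place of $w_{n+3}/w_n\to0$.
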